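# Fourier Phase Retrieval at Nearly Linear Sparsity via Early-Stopped Mirror Descent from a Single Spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Rebeschini showed that mirror descent with the hyperbolic entropy solves noisy sparse phase retrieval from Gaussian measurements when started on one coordinate of the support. Fourier intensities are invariant under shifts, so for them such a coordinate is available for free. We ask whether the algorithm can exploit this. We consider $n$ noisy Fourier intensities, without masks or oversampling, of a signal with one dominant entry and $k$ faint entries that have comparable moduli and random phases. From the exact spike, the algorithm stays a symmetric mixture of the signal and its twin image. We prove that a tiny data-independent perturbation of the start makes it select one of the two. With early stopping it then attains the minimax rate up to logarithmic factors, for $k$ as large as $n/\operatorname{polylog}n$. Earlier guarantees for sparse Fourier phase retrieval need no dominant entry, but require oversampling and stop at $k=n^{1/2-\epsilon}$, or $n^{1/4-\epsilon}$ with noise. The proof uses concentration under modulations of the signal in place of independent measurements.

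## 1 Introduction

Diffraction experiments record the intensities of a Fourier transform. Let $G$ be an abelian group of order $n$, such as a periodic grid in any dimension, and let $\hat G$ be its group of characters. We wish to recover $x^\star\in\mathbb C^G$ from

$$Y_\chi=|\hat x^\star(\chi)|^2+\varepsilon_\chi,\qquad \hat x(\chi)=\sum_{j\in G}x_j\chi(j),\qquad \chi\in\hat G,\tag{1}$$

where the $\varepsilon_\chi$ are independent $\mathcal N(0,\sigma^2)$ variables.

Most theory for gradient methods replaces the characters by Gaussian vectors. In that model, Wu and Rebeschini [1, 2] proved that early-stopped mirror descent on the unregularized least-squares risk recovers sparse signals at a nearly optimal rate. Their initialization is unusual: it is a single spike, placed on an estimated coordinate of the support. In model (1), every coordinate belongs to the support of some shift of $x^\star$, and all shifts are equally good answers. This suggests a question.

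> *Does mirror descent from a single spike solve the Fourier problem, where the spike need not be located?*

We give a positive answer for signals in which one entry carries a sufficiently large constant fraction of the energy. This is the setting of in-line holography [14] and of the heavy-atom method in crystallography. The position and size of the dominant entry are unknown. The other $k$ entries have random phases and may lie on any support without excessive additive structure. For a random support, our result covers

$$\operatorname{polylog}n\le k\le n/\operatorname{polylog}n$$

and gives the error $\sigma\sqrt{k/n}\,\operatorname{polylog}n$. No estimator can do better than order $\sigma\sqrt{k/n}$.

We know of no published guarantee that an efficient algorithm solves the periodic problem (1) at this sparsity. Nor do we know a published proof that a gradient method recovers a sparse signal from unmasked Fourier intensities when its start carries no information about the signal. The dominant entry is a real restriction, and we do not address signals without one.

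The proof compares the algorithm with a Gaussian population flow. In [1], the gradient off the support is small because the corresponding columns of the sensing matrix are independent of the observations. Here the sensing matrix is deterministic. We use instead that multiplying the signal by a character preserves its law. This forces the error terms to have mean zero. Stability of the flow makes them Lipschitz functions of the phases, so they concentrate, and their concentration in turn maintains stability.

Section 2 reviews earlier work and Section 3 defines the algorithm. Section 4 states the results, which are proved in Section 5. Supporting and technical lemmas are proved in the Appendix.

**Notation.** We write $\langle\cdot\rangle$ for the average over $\hat G$, and $N_j=\langle N\,\overline{\chi(j)}\rangle$ for the Fourier coefficients of a function $N$ on $\hat G$. The standard basis vectors are $e_j$. Complex spaces are treated as real inner product spaces when we differentiate. The *twin* of $x$ is the vector $(\overline{x_{-j}})_{j\in G}$. Shifts, global phases and passing to the twin preserve intensities. We let $\operatorname{dist}(x^\star,x)$ be the $\ell_2$-distance minimized over these operations.

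## 2 Sparse Fourier phase retrieval

We use the Fourier version of the risk in [1],

$$F(x)=\tfrac14\big\langle(|\hat x|^2-Y)^2\big\rangle.\tag{2}$$

The closest algorithmic results concern oversampled measurements. Jaganathan, Oymak and Hassibi [4] combine a combinatorial step with a semidefinite program. They recover signals with random support of size $n^{1/2-\epsilon}$, and of size $n^{1/4-\epsilon}$ under noise. Novikov and White [5] obtain the same exponents with a faster method in higher dimensions. Huang and Xu [7] point out how little is known beyond $\sqrt n$.

Huang, Eldar and Sidiropoulos [6] use a dominant entry and need no sparsity. Their entry must precede the rest of the signal and exceed its $\ell_1$-norm. Ours may lie anywhere and need only exceed a constant times the $\ell_2$-norm, which is smaller by a factor of order $\sqrt k$.

For the periodic model (1), uniqueness and stability are studied in [8, 9, 10]. Benchmarks suggest that the problem without a dominant entry becomes hard as $k^2/n$ grows [11]. Fienup-type methods with sparsity priors are known to converge to critical points [12]. Recovery guarantees for mirror descent with a quartic mirror map use Gaussian vectors or random masks [13].

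Two obstacles separate (2) from its Gaussian counterpart.

- **The twin image.** Iterative methods tend to stagnate at mixtures of the signal and its twin [15]. Promoting sparsity has been observed to help [16].
- **No restricted strong convexity.** If $\hat h=(\chi(d)-\overline{\chi(d)})\,\hat x^\star$, then $\operatorname{Re}(\hat h\,\overline{\hat x^\star})=0$. The noiseless Hessian at $x^\star$ therefore has null vectors with only twice as many non-zero entries as $x^\star$.

## 3 Mirror descent algorithms

We fix the global phase by working on the space $\{x\in\mathbb C^G:x_0\in\mathbb R\}$. There $\nabla F(x)_j=\big((|\hat x|^2-Y)\hat x\big)_j$, with the real part taken at $j=0$. The mirror map is the hyperbolic entropy [3] of the moduli,

$$\Phi(x)=\sum_j\Big(|x_j|\operatorname{arcsinh}(|x_j|/\beta)-\sqrt{|x_j|^2+\beta^2}\Big).$$

Put $\theta=\nabla\Phi(X)$, so that $X_j=\beta\sinh(|\theta_j|)\,\theta_j/|\theta_j|$. Mirror descent in continuous and discrete time reads

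$$\tfrac{d}{dt}\theta(t)=-\nabla F(X(t)),\qquad\qquad \theta^{t+1}=\theta^t-\eta\nabla F(X^t).\tag{3}$$

We initialize with

$$X_0(0)=\langle Y\rangle^{1/2},\qquad \theta_j(0)=\beta^{1/10}\zeta_j\quad(j\ne0),\tag{4}$$

where the $\zeta_j$ are independent standard complex Gaussians, independent of the data.

Some perturbation is necessary. Both $F$ and $\Phi$ are invariant under passing to the twin. For $\zeta=0$, every iterate therefore equals its own twin and cannot approach the signals considered below.

## 4 Main results

After a shift, a rotation and a rescaling, we may take the dominant entry to be positive and at the origin, and $\|x^\star\|_2=1$.

**Assumption 1.** The signal is $x^\star=\rho e_0+y$, with $\rho=\sqrt{1-\lambda}$ and $\|y\|_2^2=\lambda$. The support $\mathcal S$ of $y$ has $k$ elements, none satisfying $2s=0$. With $\gamma=\sqrt{\lambda/k}$, the moduli $|y_s|$, $s\in\mathcal S$, are fixed numbers in $[\gamma/K,K\gamma]$. The phases of these entries are uniform, mutually independent, and independent of the noise.

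The support enters only through the collision number

$$\mu=\max\Big\{|\mathcal S\cap(-\mathcal S)|,\ \max_{d\ne0}|\Omega\cap(\Omega+d)|\Big\},\qquad \Omega=\mathcal S\cup(-\mathcal S).$$

**Theorem 1.** *For each $K\ge1$ there is $\lambda_0>0$, and for each $\lambda\in(0,\lambda_0]$ there are $c_0,C_0,C_1>0$, such that the following holds. Let Assumption 1 hold, let $n\ge C_0$ and $\beta\le n^{-C_0}$, and put $L=\log(1/\beta)$. Suppose that*

$$\mu\le \frac{k}{L^{C_0}},\qquad T:=\min\Big\{\beta^{-c_0},\ \frac{\sqrt{n/k}}{\sigma L^{C_0}}\Big\}\ge L^2.$$

*With probability at least $1-n^{-10}$, continuous-time mirror descent (3)–(4) satisfies, for all $0\le t\le T/\gamma$,*

$$\operatorname{dist}(x^\star,X(t))\le\frac{L^{C_1}}{1+\gamma t},\qquad \max_{j\notin\Omega\cup\{0\}}|X_j(t)|\le4\beta.\tag{5}$$

**Theorem 2.** *Under the same assumptions, and for any step size $\eta\le\beta$, the conclusion of Theorem 1 holds for the discrete-time algorithm, with the iterate $X^t$ assigned to time $\eta t$.*

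For $\eta=\beta$ an inverse power of $n$, the running time is polynomial. In the noiseless case this gives any prescribed inverse polynomial accuracy. We have not optimized the exponents or the step size.

**Random supports.** Typical supports meet the condition on $\mu$ up to nearly linear sparsity.

**Corollary 3.** *Let $K,\lambda$ be as in Theorem 1, let $n$ be odd and large, and let $\mathcal S$ be a uniformly random $k$-subset of $G\setminus\{0\}$. Take $\beta=n^{-\max\{C_0,1/c_0\}}$. There is $C=C(K,\lambda)$ such that, if*

$$\log^Cn\le k\le n/\log^Cn,\qquad n^{-1}\le\sigma\sqrt{k/n}\le\log^{-C}n,$$

*then $\operatorname{dist}(x^\star,X(T/\gamma))\le\sigma\sqrt{k/n}\,\log^Cn$ with probability at least $1-2n^{-10}$.*

*Proof.* Except with probability $e^{-ck}$, we can couple $\mathcal S$ inside a Bernoulli set of density $2k/n$. For that set, each count defining $\mu$ is, apart from at most one term, a sum of indicators of mean $O(k^2/n^2)$. Their dependency graph has bounded degree. Splitting them into boundedly many independent families and applying Chernoff's bound gives $\mu=O(k^2/n+\log n)$ with probability $1-n^{-11}$. Now apply Theorem 1. ∎

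**Nearly minimax-optimal rate.** The next bound holds on average over the phases, and hence also in the minimax sense.

**Theorem 4.** *Let Assumption 1 hold with $\lambda\le1/2$, $k\ge C\log n$ and $\sigma\sqrt{k/n}\le1$. Every estimator $\tilde x$, even one that knows $\mathcal S$ and the moduli, has $\operatorname{dist}(x^\star,\tilde x)\ge c\sigma\sqrt{k/n}$ with probability at least $1/2$. Here $c,C$ depend only on $K,\lambda$.*

*Proof.* Write $y_s=y_s^0e^{\mathrm i\delta\omega_s}$, where $y^0$ has uniform phases and is revealed, and $\omega$ is uniform on $\{\pm1\}^{\mathcal S}$. Let $x^0=\rho e_0+y^0$. By Cauchy–Schwarz and the fourth moment bound for sums with independent phases, the mutual information satisfies

$$I(\omega;Y\mid y^0)\le\frac n{2\sigma^2}\,\mathbb E\big\langle(|\hat x^\star|^2-|\hat x^0|^2)^2\big\rangle\le \frac{Cn\delta^2}{\sigma^2}.$$

Suppose $\operatorname{dist}(x^\star,\tilde x)\le c\delta$. One of the $2n$ shifts of $\tilde x$ and of its twin, rotated to be non-negative at the origin, is then within $O(c\delta)$ of $x^\star$. For small $c$, rounding these vectors gives $2n$ sign patterns, one of which is within Hamming distance $k/4$ of $\omega$.

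Such a list covers a fraction at most $2ne^{-k/8}\le e^{-k/16}$ of the cube. By Fano's inequality, success has probability at most $16(I+\log2)/k$. This is at most $1/2$ when $\delta$ is a small multiple of $\sigma\sqrt{k/n}$. ∎

**On early stopping.** The iteration uses none of $k$, $\sigma$ and $\rho$. As in [1], the stopping time depends on $k$ and $\sigma$. The second bound in (5) shows how the flat directions of Section 2 are avoided: until that time, the iterates essentially live on the supports of the signal and its twin.

### 4.1 Proof ideas

Modelling $\hat y$ as Gaussian goes back to Wilson [17]. In that model, the flow has three stages.

1. The signal and its twin grow together, each to about half the true amplitude.
2. The difference between the two copies has one dominant unstable direction, which transfers mass from one copy to the other. The perturbation aligns with it as in a power method (compare [19]).
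3. The remaining twin decays like $1/t$. Here we use the Bregman divergence argument of [1].

To pass to the Fourier risk, we show that the iterates remain incoherent with the characters. Incoherence along the path is also central to [18], where it is proved by leaving out independent measurements. We obtain it from modulation symmetry.

The instability in the second stage needs care, because it can amplify small changes in the data by a power of $k$. We therefore prove concentration only for a one-parameter family of flows, perturbed along a prescribed direction. We then show that the algorithm follows one member of this family.

## 5 Proofs

From now on, $t$ denotes $\gamma$ times the original time. Put $\epsilon=L^{-C_0/2}$ and $\kappa(t)=1/(1+t)$. On $[0,T]$ we have

$$\gamma\le\sqrt{\mu/k}\le\epsilon,\qquad \sigma\sqrt{k/n}\le\epsilon\kappa,\qquad \beta/\gamma\le\kappa.\tag{6}$$

The symbols $O(\cdot)$ and $\asymp$ hide constants depending only on $K$. Constants $c,C$ may also depend on $\lambda$. **We write $a\lesssim b$ for $a\le L^Cb$.** None of these constants depends on $C_0$. We choose $\lambda_0$ small first and $C_0$ large last.

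### 5.1 Coordinates and the population risk

Choose $I\subseteq\mathcal S$ containing one element of each pair $\{s,-s\}\subseteq\Omega$. Call $s\in I$ *double* if $-s\in\mathcal S$, and *simple* otherwise. There are at most $\epsilon^2k$ double indices. With $\xi_s=y_s/|y_s|$, write

$$X_0=p,\quad X_s=\gamma\xi_sa_s,\quad X_{-s}=\gamma\overline{\xi_sb_s},\quad \theta_s=\xi_sA_s,\quad\theta_{-s}=\overline{\xi_sB_s}.$$

Then $a_s=\psi(A_s)$ and $b_s=\psi(B_s)$, where $\psi(A)=(\beta/\gamma)\sinh(|A|)A/|A|$. The Jacobian $\psi'(A)$ is symmetric, with radial eigenvalue $(\beta/\gamma)\cosh|A|$ and tangential eigenvalue $|\psi(A)|/|A|$. Derivatives of $\psi$ of any fixed order are $O(|\psi|+\beta/\gamma)$.

Define the even and odd parts

$$z=(q,r)=(a+b,a-b),\qquad Z=(\vartheta,\phi)=(A+B,A-B),$$

and write $z=\Psi(Z)$. Passing to the twin changes the signs of $r$ and $\phi$. The coordinates $z^\star$ of the signal are independent of $\xi$, and we condition on them. We call $A_s$ for all $s$, and $B_s$ for double $s$, the *true coordinates*.

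On $\mathbb C^I$ we use the bracket $[c,c']=k^{-1}\sum_s\operatorname{Re}(c_s\overline{c'_s})$, its norm $\|\cdot\|$, and $\|\cdot\|_\infty$. Let

$$(Wc)(\chi)=\gamma\operatorname{Re}\sum_{s\in I}\xi_sc_s\chi(s),\qquad (W^\dagger N)_s=2\overline{\xi_s}N_s/\gamma.$$

Then $W^\dagger W$ is the identity and $\langle Wc\,Wc'\rangle=\frac\lambda2[c,c']$.

If $X$ vanishes outside $\Omega\cup\{0\}$, then $\hat X=u+\mathrm iv$, with $u=p+Wq$, $v=W\tilde r$ and $\tilde r=-\mathrm ir$. Put $R=u^2+v^2-Y$. Mirror descent restricted to these coordinates is

$$\gamma\dot p=-\sqrt{p^2+\beta^2}\,\langle Ru\rangle,\qquad\dot\vartheta=-W^\dagger(Ru),\qquad\dot\phi=-\mathrm iW^\dagger(Rv).\tag{7}$$

For functions in the range of $W$, define the Wick products

$$\begin{aligned}{:}UU'{:}&=UU'-\langle UU'\rangle,\\ {:}UU'U''{:}&=UU'U''-\langle UU'\rangle U''-\langle UU''\rangle U'-\langle U'U''\rangle U,\end{aligned}$$

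and extend them linearly. Expanding gives

$$\langle Ru\rangle=g_0+\langle N^e\rangle,\quad W^\dagger(Ru)=g_e+W^\dagger N^e,\quad \mathrm iW^\dagger(Rv)=g_o+\mathrm iW^\dagger N^o,$$

and $\nabla F_j=N^e_j+\mathrm iN^o_j$ for $j\notin\Omega\cup\{0\}$. The population terms are

$$\begin{aligned}g_0&=p\Delta+\lambda[pq-\rho q^\star,q],\\ g_e&=2p(pq-\rho q^\star)+(\Delta+\lambda\Sigma)q,\\ g_o&=\mathrm i(\Delta+\lambda\Sigma)\tilde r,\end{aligned}\tag{8}$$

where

$$\Delta=p^2-\rho^2+\tfrac\lambda2(\|z\|^2-\|z^\star\|^2),\qquad\Sigma=q\otimes q+\tilde r\otimes\tilde r-q^\star\otimes q^\star-\tilde r^\star\otimes\tilde r^\star,$$

and $(c\otimes c)c'=[c,c']c$. The error terms are

$$\begin{aligned}N^e&=p\,{:}R_2{:}+2\,{:}R_1Wq{:}+{:}R_2Wq{:}-\varepsilon u,\\ N^o&=2\,{:}R_1v{:}+{:}R_2v{:}-\varepsilon v,\end{aligned}\tag{9}$$

where $R_1=W(pq-\rho q^\star)$ and $R_2=W(q-q^\star)W(q+q^\star)+W(\tilde r-\tilde r^\star)W(\tilde r+\tilde r^\star)$.

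The variable $p$ moves faster than the others, so we eliminate it. For $\|z\|\le10$, the equation $g_0=0$ has a unique root $P(z)$ near $1$. The function $P-1$ and its derivatives are $O(\lambda)$, and $P(z^\star)=\rho$. Let $g(z)=(g_e,g_o)$, evaluated at $p=P(z)$. This is the gradient of

$$f(z)=\Big(\tfrac1{2\lambda}\Delta^2+\|pq-\rho q^\star\|^2+\tfrac\lambda4\|\Sigma\|_F^2\Big)\Big|_{p=P(z)}.$$

From $g_0=0$ we get $\Delta=O(\lambda^2+\lambda\|q-q^\star\|)$. Differentiating (8), the Hessian $Q=g'$ has blocks $Q_{ee}=2+O(\lambda)$, $Q_{eo}=O(\lambda)$ and

$$Q_{oo}=\lambda\big(\|r\|^2+2r\otimes r-r^\star\otimes r^\star\big)+O\big(\lambda^2+\lambda\|q-q^\star\|\big).\tag{10}$$

The implied constants here are absolute. Since $\|r^\star\|=1+O(\epsilon^2)$, there is an absolute $\delta_0>0$ such that

$$Q\succeq\lambda/4\quad\text{on the ball }\|z-z^\star\|\le\delta_0.\tag{11}$$

### 5.2 Proof of Theorems 1 and 2

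We first state three supporting lemmas, which are proved in Appendix A. They concern flows whose odd part is switched on at time $T_1=5KL$, with amplitude $\alpha\in[\beta^{1/5},\beta^{1/20}]$.

Given a weight $w(t)$, we measure a perturbation $x=(x_e,x_o)$ of $Z$ and a force $\mathfrak f$ by

$$\|x\|_{\rm st}=\|x_e\|+\frac{\|x_o\|}w+\frac{\|x_{\rm true}\|}\kappa,\qquad\|\mathfrak f\|_{\rm fo}=\frac1\kappa\Big(\|\mathfrak f_e\|+\frac{\|\mathfrak f_o\|}w\Big).$$

A further subscript $\infty$ indicates that $\|\cdot\|_\infty$ is used. Where $w=0$, odd components are required to vanish. We also allow $\alpha=0$. In that case $w\equiv0$, and both $T$ and $T_2$ below are replaced by $L^2$.

**Lemma 5.** *There are a path $\bar Z$, a weight $w$ and a time $T_2\le L^2$, not depending on $\xi$ or the noise, with the following properties. Write $\bar z=\Psi(\bar Z)$.*

1. *$\bar Z(0)=0$, and $\bar\phi=w=0$ before $T_1$. At $T_1$, $\bar\phi$ jumps to $\alpha r^\star$ and $w$ to $\alpha$. If $\alpha>0$, then $\dot w\asymp\lambda w$ until $w$ reaches $1$, where it stays. This happens in $[T_2-C,T_2]$.*
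2. *On $[0,T_2]$, $\|\bar z\|_\infty=O(1)$ and $\|\bar\phi\|_\infty\asymp\|\bar\phi\|\asymp w$. Each $\bar\vartheta_s$ is within $O(\int_0^tw^2)$ of a fixed line through $0$. On $[T_1,T_2]$, simple coordinates are real and satisfy $\bar q_s=(1+O(\lambda))q^\star_s$.*
3. *On $[0,T]$, $\|\bar z\|_\infty\le C$ and $\|\bar z-z^\star\|_\infty\lesssim\kappa$. Moreover, $\int_{T_2}^T\|\bar z-z^\star\|^2\le C$.*
4. *$\|\dot{\bar Z}+g(\bar z)\|_{{\rm fo},\infty}\lesssim\epsilon$.*

**Lemma 6.** *Let $Q=g'(\bar z)$ and $D=\Psi'(\bar Z)$. Every solution of $\dot x=-QDx+\mathfrak f$ satisfies*

$$\|x(t)\|_{\rm st}\lesssim\|x(t_0)\|_{\rm st}+\sup_{[t_0,t]}\|\mathfrak f\|_{\rm fo}\qquad(t_0\le t\le T).$$

*The same holds in the $\infty$-norms.*

The *$\alpha$-flow* is the solution of (7) with $Z(0)=0$ and $p(0)=\langle Y\rangle^{1/2}$, in which $\phi$ is reset from $0$ to $\alpha r^\star$ at time $T_1$. Put $\varpi=p-P(z)$.

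**Lemma 7.** *Condition on $\langle\varepsilon\rangle$, and assume $|\langle\varepsilon\rangle|\le\sigma L/\sqrt n$. For each $\alpha$, with probability at least $1-e^{-cL^2}$, the $\alpha$-flow has the following properties on $[0,T]$.*

1. *$\|Z-\bar Z\|_{{\rm st},\infty}+|\varpi|/\kappa\le\sqrt\epsilon$.*
2. *$\gamma^{-1}\int_0^T|\nabla F_j|\le1/2$ for all $j\notin\Omega\cup\{0\}$.*
3. *Let $(x,x_0)$ solve the linearization of (7) in the coordinates $(Z,\varpi)$, with an added force $(\mathfrak f,\mathfrak f_0)$. Then $\mathcal N=\|x\|_{\rm st}+|x_0|/\kappa$ satisfies $\mathcal N(t)\lesssim\mathcal N(t_0)+\sup_{[t_0,t]}(\|\mathfrak f\|_{\rm fo}+|\mathfrak f_0|/\kappa)$.*
4. *For $\alpha=0$, the linearized equation for $\phi$ decouples. Its generator has norm $O(\lambda)$, and for $t\ge T_1$ it satisfies the hypothesis of Lemma 8.*

*Proof of Theorems 1 and 2.* By a union bound, we may assume that Lemma 7 applies to $\alpha=0$ and to all multiples of $\beta$ in $[\beta^{1/5},\beta^{1/20}]$. We may also assume $\max_j|\zeta_j|\le n$.

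We argue up to the first time at which $|\theta_j|=2$ for some $j\notin\Omega\cup\{0\}$, and show at the end that this does not occur. Until then, and near an $\alpha$-flow, the algorithm solves (7) with an added force of size at most $n^C\beta$. The same is true of the linear interpolation of $\theta^t$, since $\eta\le\beta$. The two theorems can therefore be proved together. In the same region, the first three derivatives of the vector field (7) are at most $n^C$.

**Step 1: The linear regime.** Let $\Pi$ be the propagator in Lemma 7(4), and put $T_a=T_1+c_2L/\lambda$. Choose $c_2=c_2(K)$ and $\lambda_0$ so small that $\|\Pi\|\le\beta^{-0.01}$ on $[0,T_a]$, and that $w(T_a)<1$ for every $\alpha$. The even propagator of the $0$-flow is $\lesssim1$ by Lemma 7(3).

By Duhamel's formula, a perturbation of the $0$-flow of size at most $\beta^{0.095}$ stays below $2\beta^{0.085}$ until $T_a$. It differs from its linear prediction by at most $n^C\beta^{0.16}\le\beta^{0.15}$. This applies to the algorithm, and to each $\alpha$-flow with $\alpha\le\beta^{0.096}$.

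At time $T_a$, their even parts therefore differ by at most $\beta^{0.09}$. Up to errors of $\beta^{0.15}$, their odd parts are $\Pi(T_a,T_1)x$ and $\alpha\Pi(T_a,T_1)r^\star$, where $x=\Pi(T_1,0)\phi(0)$.

**Step 2: Selecting $\alpha$.** Let $\ell$ be the functional of Lemma 8 on $[T_1,T_a]$. Given the signal and the data, $\phi(0)$ is an isotropic Gaussian vector. Also $\|\Pi(T_1,0)^{\pm1}\|\le e^{O(\lambda L)}$. Hence, with probability $1-n^{-11}$,

$$n^{-12}e^{-O(\lambda L)}\beta^{1/10}\le|\ell(x)|=O(\|x\|),\qquad\|x\|\le n^2e^{O(\lambda L)}\beta^{1/10}.$$

In particular, $|\ell(x)|\in[\beta^{0.104},\beta^{0.097}]$. Replacing the trajectory by its twin if necessary, assume $\ell(x)>0$. Let $\alpha$ be the nearest multiple of $\beta$.

By Lemma 8, the odd parts of the algorithm and of this $\alpha$-flow differ at $T_a$ by at most $O(1)e^{O(\lambda L)}\|x\|+3\beta^{0.15}$. By Lemma 5, $w(T_a)\ge\alpha e^{c_3L}$, where $c_3>0$ depends only on $K$. Let $\mathcal N$ be the distance between the two trajectories in the norm of Lemma 7(3). For small $\lambda_0$ and large $C_0$ we obtain

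$$\mathcal N(T_a)\le\beta^{c_4},\qquad c_4=\min\{c_3/2,\,0.03\}.$$

**Step 3: Following the $\alpha$-flow.** Take $c_0=c_4/4$. The odd component of (7) is an odd function of $\phi$, so its second-order Taylor remainder is at most $n^Cw\mathcal N^2$. Since $w\ge\beta^{1/5}$, Lemma 7(3) gives

$$\mathcal N(t)\lesssim\beta^{c_4}+n^C\beta^{-c_0}\Big(\sup_{[T_a,t]}\mathcal N^2+\beta^{4/5}\Big).$$

By continuity, $\mathcal N\le\beta^{c_4/2}$ on $[T_a,T]$.

Now let $j\notin\Omega\cup\{0\}$. Use Lemma 7(2) for the $0$-flow before $T_a$ and for the $\alpha$-flow afterwards. This gives

$$|\theta_j|\le n\beta^{1/10}+1+Tn^C\beta^{c_4/2}<2.$$

The argument thus extends to time $T$, and $|X_j|\le\beta\sinh2\le4\beta$. Finally, Lemmas 5(3) and 7(1) give $\|z-z^\star\|_\infty+|p-\rho|\lesssim\kappa$, which proves (5). ∎

## 6 Conclusion

The single-spike initialization of [1] needs no search in the Fourier model. For signals with a dominant entry, mirror descent from a slightly perturbed spike finds the support, removes the twin image and reaches a nearly optimal error, at nearly linear sparsity.

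The proof needs uniform phases, so it does not cover real or non-negative signals. It also leaves open how small the energy share of the dominant entry can be for this algorithm.

## References

[1] F. Wu and P. Rebeschini. Nearly minimax-optimal rates for noisy sparse phase retrieval via early-stopped mirror descent. arXiv:2105.03678.

[2] F. Wu and P. Rebeschini. A continuous-time mirror descent approach to sparse phase retrieval. *NeurIPS*, 2020.

[3] U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.

[4] K. Jaganathan, S. Oymak and B. Hassibi. Sparse phase retrieval: uniqueness guarantees and recovery algorithms. arXiv:1311.2745.

[5] A. Novikov and S. White. Support recovery for sparse multidimensional phase retrieval. arXiv:2011.00619.

[6] K. Huang, Y. C. Eldar and N. D. Sidiropoulos. Phase retrieval from 1D Fourier measurements: convexity, uniqueness, and algorithms. arXiv:1603.05215.

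[7] M. Huang and Z. Xu. No existence of linear algorithm for Fourier phase retrieval. arXiv:2209.05673.

[8] T. Bendory and D. Edidin. Toward a mathematical theory of the crystallographic phase retrieval problem. arXiv:2002.10081.

[9] S. Ghosh and P. Rigollet. Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem. arXiv:2106.12996.

[10] R. Zhang and H. Zhang. Stability of sparse crystallographic phase retrieval. arXiv:2611.40405.

[11] V. Elser, T.-Y. Lan and T. Bendory. Benchmark problems for phase retrieval. *SIAM J. Imaging Sci.*, 2018.

[12] E. Pauwels, A. Beck, Y. C. Eldar and S. Sabach. On Fienup methods for sparse phase retrieval. *IEEE Trans. Signal Process.*, 2018.

[13] J.-J. Godeme, J. Fadili et al. Provable phase retrieval with mirror descent. *SIAM J. Imaging Sci.*, 2023.

[14] D. Gabor. A new microscopic principle. *Nature*, 1948.

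[15] M. Guizar-Sicairos and J. R. Fienup. Understanding the twin-image problem in phase retrieval. *J. Opt. Soc. Am. A*, 2012.

[16] C. Gaur, B. Mohan and K. Khare. Sparsity-assisted solution to the twin image problem in phase retrieval. *J. Opt. Soc. Am. A*, 2015.

[17] A. J. C. Wilson. The probability distribution of X-ray intensities. *Acta Cryst.*, 1949.

[18] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[19] D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. *NeurIPS*, 2021.

[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[21] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

# Appendix

## A Proof of supporting lemmas

### Proof of Lemma 5

Let $g^\circ$ and $f^\circ$ be obtained from $g$ and $f$ by restricting all brackets, including those that define $P$, to simple indices. Let $\bar Z$ solve $\dot Z=-g^\circ(\Psi(Z))$, with the initial value and jump in claim 1. We drop the bars and use restricted brackets until the last paragraph.

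The simple coordinates form a closed mirror flow for $f^\circ$, to which (10) and (11) apply. They stay real. Hence every index, simple or double, satisfies

$$\dot\vartheta_s=m_eq^\star_s-c_eq_s,\qquad\dot\phi_s=\lambda m\,r^\star_s-c_or_s,\tag{12}$$

where $m=[r^\star,r]$, $c_o=\Delta+\lambda\|r\|^2$ and $m_e,c_e=2+O(\lambda)$. In particular,

$$\dot A_s=-\tfrac12(c_e+c_o)a_s-\tfrac12(c_e-c_o)b_s+O(1),\tag{13}$$

and symmetrically for $B_s$.

**Stage (i): $t<T_1$.** Here $\phi=0$ and $q_s=2\psi(\vartheta_s/2)$. By (12), $\vartheta_s\in\mathbb R_+q^\star_s$ and $|q_s|\le(1+O(\lambda))|q^\star_s|$.

For simple $s$, we have $\dot\vartheta_s\ge1/(2K)$ while $q_s\le q^\star_s/2$. This level is therefore reached by time $4K(L+1)$. Afterwards $q_s$ approaches $(1+O(\lambda))q_s^\star$ exponentially fast, so it has this form at $T_1$.

**Stage (ii): $T_1\le t\le T_2$.** Put $\Gamma=\alpha+\lambda\int_{T_1}^tm$ and $w=\min\{\Gamma,1\}$. Let $T_2$ be the time at which $\Gamma$ reaches a constant $\Gamma_0(K)\ge1$, fixed below. Suppose that, so far,

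$$w/(4K)\le\phi_s\le2K\Gamma\quad\text{for all simple }s.\tag{14}$$

For these indices,

$$2\dot q_s=(\psi'(A_s)+\psi'(B_s))\dot\vartheta_s+(\psi'(A_s)-\psi'(B_s))\dot\phi_s$$

is a positive multiple of $2(q^\star_s-q_s)+O(\lambda)$. Thus $q_s=(1+O(\lambda))q^\star_s$ persists, and $\Delta=O(\lambda^2)$. Since $\vartheta_s\ge L$, we also have

$$r_s=q_s\tanh(\phi_s/2)\coth(\vartheta_s/2)=(1+O(\lambda))\,r^\star_s\tanh(\phi_s/2).$$

It follows that $r_s\asymp m\asymp w$ and $\|r\|^2\le(1+O(\lambda))m$. By (12),

$$1-\tanh(\phi_s/2)-O(\lambda)\le\frac1{r_s^\star}\frac{d\phi_s}{d\Gamma}\le1+O(\lambda).$$

This improves both inequalities in (14), which therefore hold up to $T_2$. We get $\dot\Gamma\asymp\lambda w$, proving claim 1 and $T_2\le CL$.

The lower bound has a second consequence. Given $\delta_1>0$, for small $\lambda$ we can choose $\Gamma_0$ so that $|r_s-r^\star_s|\le\delta_1r^\star_s$ at $T_2$. Taking $\delta_1$ small gives $f^\circ(z(T_2))<\lambda\delta_0^2/8$.

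Now let $s$ be double, and suppose that $|\phi_s|\le L/10$ so far. If $|a_s|\ge1$, then $|A_s|\ge L/2$, so $A_s$ and $B_s$ form an acute angle. By (13), $|A_s|$ decreases whenever $|a_s|$ exceeds a constant $O(1)$. The same holds for $B_s$, so $|z_s|=O(1)$. Then (12) gives

$$\frac{d|\phi_s|}{d\Gamma}\le O(1)+O(\lambda)\frac{\min\{|\phi_s|,1\}}w.$$

Hence $|\phi_s|=O(w)$, which justifies the supposition. Finally, $q_s=2\psi(\vartheta_s/2)+O(w^2)$. The component of $\vartheta_s$ normal to $q_s^\star$ therefore grows at rate $O(w^2)$ at most. This proves claim 2.

**Stage (iii): $t\ge T_2$.** Since $f^\circ$ decreases, the simple coordinates stay in the ball (11). Let $\mathcal D_s$ be the Bregman divergence of $z^\star_s$ from $z_s$, for the potential with gradient $\Psi^{-1}$. Then

$$\dot{\mathcal D}_s=\dot Z_s\cdot(z_s-z^\star_s),\qquad\mathcal D_s\le|Z_s-Z_s^\star|\,|z_s-z_s^\star|.$$

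For $\mathcal D=k^{-1}\sum_{s\text{ simple}}\mathcal D_s$ we have $\mathcal D(T_2)=O(1)$ and

$$\dot{\mathcal D}\le-c\|z-z^\star\|^2\le-c\mathcal D^2/L^2.$$

Thus $\int_t^T\|z-z^\star\|^2\le C\min\{1,L^2/(t-T_2)\}$. As $f^\circ$ is decreasing and comparable to $\|z-z^\star\|^2$, we obtain $\|z-z^\star\|\le CL\kappa$.

We turn to individual indices. In the ball, $c_o\ge\lambda/2$ (for small $\delta_0$), so (13) bounds $\max\{|a_s|,|b_s|\}$ by $C$. Equation (12) becomes

$$\dot Z_s=-H(z_s-z^\star_s)+\mathfrak e_s,\qquad|\mathfrak e_s|\le CL\kappa,$$

where $H$ is the value of $\operatorname{diag}(c_e,c_o)$ at $z^\star$. Therefore $\dot{\mathcal D}_s\le-c\mathcal D_s^2/L^2+CL^2\kappa^2$, and comparison gives $\mathcal D_s\le CL^2\kappa$.

For simple $s$, $\mathcal D_s\ge|b_s|-\beta/\gamma$, so $|b_s|\lesssim\kappa$. For all $s$, $\mathcal D_s\ge c|z_s-z_s^\star|^2$. Hence there is a time $T_3\lesssim1$ after which $c/L\preceq\psi'\preceq C$ at all true coordinates. Let $V$ be the squared $H$-norm of the true part of $z_s-z^\star_s$. After $T_3$,

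$$\dot V\le-cV/L+L^C\kappa\sqrt V,$$

so $\sqrt V\lesssim\kappa$. Thus $\|z-z^\star\|_\infty\lesssim\kappa$.

Double indices have total weight at most $\epsilon^2$, so claim 3 holds with unrestricted brackets. Each term of (8) contains a factor $p-\rho$ or $z-z^\star$, and each term of $g_o$ also contains a factor $r$. Restricting the brackets thus changes $g_e$ by $\lesssim\epsilon^2\kappa$ and $g_o$ by $\lesssim\epsilon^2\kappa w$. This is claim 4. ∎

### Proof of Lemma 6

We treat three time windows, and then pass to the $\infty$-norms.

**Window 1: $w\le L^{-10}$.** This window has length at most $L^2$. The even and odd components of $g\circ\Psi$ are respectively even and odd in $\phi$. So the off-diagonal blocks of $QD$ are $O(w)$, and its diagonal blocks are within $O(w^2)$ of their values at $\phi=0$. Let $\mathcal M$ be the supremum of $\|x_e\|+\|x_o\|/w$ up to the current time.

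By (8), $Q_{ee}=c_e+E$, where $c_e\ge1$ is a scalar and $\|Ex\|_\infty=O(\lambda)k^{-1}\sum_s|x_s|$. By Lemma 5(2), $D_{ee}$ is within $O(L^{-18})$ of a matrix that is diagonal in a fixed real basis of each coordinate, with entries $D_j\ge0$. Each real coordinate then satisfies

$$|x_j(t)|+\int D_j|x_j|\le|x_j(t_0)|+O(\lambda)\int\frac1k\sum_lD_l|x_l|+\int|\mathfrak f'_j|,$$

where $\|\mathfrak f'\|\le\|\mathfrak f_e\|+O(L^{-18})\mathcal M$. Average over $j$ to absorb the middle term on the right, and substitute the result back. This gives

$$\sup\|x_e\|\le C\Big(\|x_e(t_0)\|+\int\|\mathfrak f_e\|+L^{-16}\mathcal M\Big).\tag{15}$$

After $T_1$, (10) shows that the odd block satisfies the hypothesis of Lemma 8, with $d=\psi'(\bar\vartheta/2)r^\star$. The path $\bar\phi$ solves the corresponding homogeneous equation up to an error $O(L^{-18})\|\bar\phi\|$. A rank-one change of the generator, of size $O(L^{-18})$, makes it an exact solution. Lemma 8 bounds the modified propagator from $t'$ to $t$ by $O(w(t)/w(t'))$. Therefore

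$$\sup\frac{\|x_o\|}w\le C\Big(\frac{\|x_o(t_0)\|}{w(t_0)}+\int\frac{\|\mathfrak f_o\|}w+L^2\sup\|x_e\|+L^{-16}\mathcal M\Big).$$

Together with (15), this bounds $\mathcal M$ as required.

**Window 2: up to $T_2$.** This window has length at most $C\log L$, and $\|QD\|=O(1)$. Grönwall's inequality loses only a factor $L^C$.

**Window 3: after $T_2$.** Let $Q_\star=g'(z^\star)$ and $V=[x,Q_\star^{-1}x]$. Since $\|Dx\|^2\le C[x,Dx]$,

$$\begin{aligned}\tfrac12\dot V&=-[x,Dx]-[Q_\star^{-1}x,(Q-Q_\star)Dx]+[Q_\star^{-1}x,\mathfrak f]\\&\le C\|\bar z-z^\star\|^2V+C\|\mathfrak f\|\sqrt V.\end{aligned}$$

Lemma 5(3) and $\int_0^T\kappa\le L$ give the desired bound for $\|x\|$.

After a time $T_3\lesssim1$, we have $D\succeq c/L$ on the true coordinates and $\|D\|\lesssim\kappa$ on the others. Also $\|Q-Q_\star\|\lesssim\kappa$. Hence $\dot x_{\rm true}=-HDx_{\rm true}+\mathfrak e$, where $H$ is the true block of $Q_\star$ and $\|\mathfrak e\|\lesssim\kappa\|x\|+\|\mathfrak f\|$. The homogeneous equation contracts at rate $c/L$ in the $H^{-1}$-norm. This bounds $\|x_{\rm true}\|/\kappa$. Before $T_3$, the weight $1/\kappa$ is itself $\lesssim1$.

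**The $\infty$-norms.** Write $Q=Q^{\rm loc}+E$, where $Q^{\rm loc}$ is the derivative of (8) with $p$ and all brackets frozen. It acts on each index separately.

Duplicate every index and halve its weight in the bracket. The preceding proof applies unchanged to the duplicated system. Consider vectors that take opposite values on the two copies of one index and vanish elsewhere. On these, $E$ is zero. So the bound holds for each single-index block of $Q^{\rm loc}D$. Finally, $\|EDx\|_{{\rm fo},\infty}\lesssim\|x\|_{\rm st}$, and we treat $EDx$ as a force that has already been bounded. ∎

### Proof of Lemma 7

Write $\varepsilon=\langle\varepsilon\rangle+\varepsilon^\circ$, where $\varepsilon^\circ=\sigma(\nu-\langle\nu\rangle)$ and $\nu$ is a standard Gaussian vector. Let $\omega=(\arg\xi,\nu)$, and let $\partial$ be a derivative in any unit direction of $\omega$. The $\alpha$-flow exists globally and is smooth in $\omega$, because $F$ is coercive and decreases along (7).

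A character $\chi_0$ acts by $\xi_s\mapsto\chi_0(s)\xi_s$ and $\nu_\chi\mapsto\nu_{\chi\chi_0}$. This preserves the law of $\omega$ and the equations (7), so it leaves $(p,Z)$ unchanged. It translates every function in (9), and so multiplies its $j$-th Fourier coefficient by $\chi_0(j)$.

Put $h=Z-\bar Z$. Let $\mathcal H(t)$ be the statement that, on $[0,t]$ and for all directions $\partial$,

$$\|h\|_{{\rm st},\infty}+|\varpi|/\kappa\le\sqrt\epsilon,\qquad\|\partial h\|_{\rm st}+|\partial\varpi|/\kappa\le k^{-1/2}.\tag{16}$$

Let $U,U',U''$ range over the functions $Wc$ with

$$c\in\{q,\ q^\star,\ \tilde r^\star,\ \tilde r/w,\ (q-q^\star)/\kappa,\ (\tilde r-\tilde r^\star)/\kappa\},$$

omitting $\tilde r/w$ when $w=0$. Under $\mathcal H(t)$, Lemma 5 gives

$$\max_j|U_j|\lesssim k^{-1/2},\qquad\langle(\partial U)^2\rangle^{1/2}\lesssim k^{-1/2}.\tag{17}$$

**Step 1: Three families of tests.** We define matrices that are balanced in the sense of Lemma 9, and bound their parameter $\mathsf v$. Each bound assumes $\mathcal H(t)$, and that the earlier families are below twice their thresholds. The *threshold* of a test is $L$ times its bound on $\mathsf v$. Tests involving the noise are omitted if $\sigma=0$.

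*(a) The diagonal matrices $(U(\chi))_\chi$.* By (17) and Cauchy–Schwarz, $|\partial U(\chi)|\lesssim1$. So $\mathsf v\lesssim1$, and passing this test means $\max_\chi|U(\chi)|\lesssim1$.

*(b) Convolution matrices.* For each $j_0\in G$, take rows $j\in J=\Omega\cup\{0,j_0\}$ and columns $l\in\Omega$. Define

$$\mathsf M(U)_{jl}=U_{j-l}\mathbf 1_{j\ne0},\qquad\mathsf M(U,U')_{jl}=\sum_{\substack{d+d'+l=j\\ j\notin\{d,d',l\}}}U_dU'_{d'},\qquad\mathsf M^\varepsilon_{jl}=\varepsilon^\circ_{j-l}.$$

Entries with $j=l$ vanish, and modulation multiplies the others by $\chi_0(j-l)$. So these matrices are balanced.

Suppose a matrix $\mathsf M$ is linear in $U$, and let $\mathsf M_d$ be the coefficient of $U_d$. For every vector $x$, (17) gives

$$\sum_a\|\mathsf M(\partial_aU)x\|_2^2\lesssim\frac1k\sum_{d\in\Omega}\|\mathsf M_dx\|_2^2,\tag{18}$$

where $a$ runs over the coordinates of $\omega$. The same holds for adjoints.

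Every non-zero element of $G$ has at most $\mu+2$ representations as $j-d$ with $j\in J$, $d\in\Omega$. It has at most $\mu$ representations as $l+d$ with $l,d\in\Omega$. For $\mathsf M(U)$ and its adjoint, the sum on the right of (18) is therefore $O(\mu)\|x\|_2^2$. For $\mathsf M(\cdot,U')$, it is at most

$$3\sum_{j\ne d}\Big(|(U'\hat x)_{j-d}|^2+|U'_{-d}x_j|^2+|U'_jx_{-d}|^2\Big)=O(\mu)\max_\chi|U'(\chi)|^2\,\|x\|_2^2,$$

by Parseval's identity. For the adjoint, the same calculation applies with $l+d$ in place of $j-d$. Hence $\mathsf v\lesssim\sqrt{\mu/k}\le\epsilon$ for the first two matrices.

Since $\langle(\partial\varepsilon^\circ)^2\rangle\le\sigma^2/n$, the same argument gives $\mathsf v(\mathsf M^\varepsilon)=O(\sigma\sqrt{k/n})$.

*(c) The scalars $N_j$, $j\ne0$, for $N\in\{{:}UU'{:},\ {:}UU'U''{:},\ \varepsilon^\circ U,\ \varepsilon^\circ\}$.* On $J$, the coefficients of ${:}UU'{:}$ form the vector $\mathsf M(U)U'$.

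In ${:}UU'U''{:}$, the terms in which exactly one pair of indices sums to zero cancel. Terms with two such pairs have all their indices in $\{\pm j\}$. So the coefficients on $J$ form the vector $\mathsf M(U,U')U''$, up to an operator of norm $\lesssim1/k$ applied to $U''$. These identities also hold with $\partial U$ as the last factor.

By the product rule, (17) and the tests in (b), the first two choices of $N$ satisfy

$$|N_0|\lesssim\epsilon,\qquad\|(\partial N_j)_{j\in J}\|_2\lesssim\epsilon/\sqrt k.$$

For the last two choices, the same holds with $\sigma\sqrt{k/n}$ in place of $\epsilon$. Here test (a) bounds the term $(\partial\varepsilon^\circ)U$. Taking $j_0=j$ bounds $\mathsf v(N_j)$.

Suppose now that $\mathcal H(t)$ holds and all tests are below twice their thresholds. By (6) and (9), both $N=N^e/\kappa$ and $N=N^o/(\kappa w)$ satisfy

$$|N_0|+\sqrt k\max_{j\ne0}|N_j|+\sqrt k\,\|(\partial N_j)_{j\in\Omega\cup\{0\}}\|_2\lesssim\epsilon.\tag{19}$$

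In particular, $\|W^\dagger N\|_\infty\lesssim\epsilon$ and $\|\partial(W^\dagger N)\|\lesssim\epsilon/\sqrt k$.

**Step 2: Improving (16).** Assume $\mathcal H(t)$, and (19) on $[0,t]$. Since $g_0$ has a simple zero at $P(z)$, the first equation of (7) reads

$$\gamma\dot\varpi=-b(p,z)\,\varpi-\sqrt{p^2+\beta^2}\,\langle N^e\rangle-\gamma\tfrac d{dt}P(z),$$

where $b\ge1$ is smooth. We have $\|\dot Z\|_\infty\lesssim\kappa$, $\|\partial\dot Z\|\lesssim\kappa/\sqrt k$ and $\gamma\le\epsilon$. Also $\varpi(0)=O(\sigma L/\sqrt n)$ and $\partial\varpi(0)=0$. The jump at $T_1$ contributes a negligible $O(\alpha^2)$. Integrating this equation and its derivative gives

$$|\varpi|+\sqrt k\,|\partial\varpi|\lesssim\epsilon\kappa.$$

Next, $\mathcal G=g\circ\Psi$ satisfies, in both pairs of norms,

$$\|(\mathcal G'(\bar Z+h)-\mathcal G'(\bar Z))x\|_{\rm fo}\lesssim\|h\|_{{\rm st},\infty}\|x\|_{\rm st}.$$

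Before $T_2$, this follows from smoothness and parity in $\phi$. After $T_2$, the factor $\kappa$ comes from $x_{\rm true}$ on the true coordinates, and from the derivatives of $\psi$ on the others.

Combining these bounds with Lemma 5(4), we get

$$\dot h=-QDh+\mathfrak f,\qquad\partial\dot h=-QD\,\partial h+\mathfrak f',$$

with $\|\mathfrak f\|_{{\rm fo},\infty}\lesssim\epsilon$ and $\|\mathfrak f'\|_{\rm fo}\lesssim\sqrt{\epsilon/k}$. Both $h$ and $\partial h$ start at zero and do not jump. By Lemma 6, for large $C_0$, (16) holds with both right-hand sides halved.

**Step 3: Concentration.** Take a time grid of mesh $\beta^3$ that contains $0$ and both sides of the jump at $T_1$. List all tests by time, and at each time in the order (a), (b), (c). Divide each by its threshold. There are at most $e^{CL}$ tests.

Under $\mathcal H$, the normalized tests have time derivatives at most $\beta^{-2}$. So a test that is below its threshold at a grid point stays below twice its threshold until the next one. By Step 2 and continuity, passing all tests at earlier grid points implies $\mathcal H$ at the current one.

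Step 1 now verifies the hypothesis of Lemma 9. All tests are therefore passed with probability $1-e^{-cL^2}$. This gives $\mathcal H(T)$ and claim 1. Claim 2 follows from (19), because $\gamma^{-1}|\nabla F_j|\lesssim\epsilon\kappa$.

**Step 4: Linearization.** The derivative bounds of Steps 1 and 2 are linear in the variation. They apply equally when the state is varied at fixed $\omega$. Let $\mathcal F$ be the right-hand side in claim 3. We obtain

$$\frac{|x_0|}\kappa\lesssim\mathcal F+\epsilon\sup\mathcal N,\qquad\|x\|_{\rm st}\lesssim\mathcal F+\sup\frac{|x_0|}\kappa+\sqrt\epsilon\,\sup\mathcal N,$$

and claim 3 follows.

For $\alpha=0$, parity decouples the odd equation. By (9) and the tests in (b), its generator is $-Q_{oo}\psi'(\vartheta/2)$, evaluated along the flow, up to an error $\lesssim\epsilon$. Claim 4 follows from (10), claim 1 and Lemma 5(2). ∎

## B Technical lemmas

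**Lemma 8.** *Consider $\dot x=\lambda[d(t),x]\,r^\star+E(t)x$ on $[T_1,T']$, where $\|d\|=O(1)$, $[d,r^\star]\asymp1$ and $\|E\|=O(\lambda^2)$. Let $\Pi$ be its propagator, and put $\varphi(t)=\Pi(t,T_1)r^\star$. For small $\lambda$, the following hold.*

1. *$\|\Pi(t,t')\|=O(\|\varphi(t)\|/\|\varphi(t')\|)$ for $t'\le t$.*
2. *There is a linear functional $\ell$ with $\ell(r^\star)=1$ and $\|\ell\|=O(1)$ such that*

$$\|\Pi(T',T_1)(x-\ell(x)r^\star)\|\le O(1)\,e^{O(\lambda^2)(T'-T_1)}\|x\|.$$

*Proof.* Write $x=m(x)r^\star+x_\perp$ with $x_\perp$ orthogonal to $r^\star$. Then

$$\dot m=\lambda[d,x]+O(\lambda^2)\|x\|,\qquad\|\dot x_\perp\|=O(\lambda^2)\|x\|.$$

For a small $c'=c'(K)$, we have $\dot m\asymp\lambda m$ on the cone $\mathcal C=\{\|x_\perp\|\le c'm\}$. Both $\mathcal C$ and the cone with $c'/2$ in place of $c'$ are therefore forward invariant. The solution $\varphi$ lies in the smaller one.

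If $\|x(t')\|$ is a small multiple of $\|\varphi(t')\|$, then $\varphi\pm x\in\mathcal C$ at time $t'$, and hence at time $t$. So $0\le m(\varphi\pm x)\le2m(\varphi)$, and $\|x(t)\|=O(\|\varphi(t)\|)$. This is claim 1.

Define $\ell(x)=m(\Pi(T',T_1)x)/m(\varphi(T'))$. The solution $x'$ started at $x-\ell(x)r^\star$ has $m=0$ at $T'$. Unless it vanishes, it never lies in $\pm\mathcal C$. Thus $\|x'\|=O(\|x'_\perp\|)$ throughout. At $T_1$ this bounds $\ell$, and Grönwall's inequality for $x'_\perp$ gives claim 2. ∎

For the last lemma, let $\omega$ consist of independent uniform angles and standard Gaussians, and let a finite group act on it, preserving its law. Consider locally Lipschitz matrix-valued functions $V(\omega)$ with at most $n$ rows and columns. Call $V$ *balanced* if, on every orbit, its operator norm is constant and its average is zero. Put

$$\mathsf v(V)^2=\max\Big\{\Big\|\sum_a\partial_aV\,\partial_aV^*\Big\|,\ \Big\|\sum_a\partial_aV^*\,\partial_aV\Big\|\Big\}.$$

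**Lemma 9.** *Let $V_1,\dots,V_N$ be balanced. Suppose that $\mathsf v(V_j)\le1/L$ almost everywhere on $\{\max_{l<j}\|V_l\|<1\}$, for each $j$. Then*

$$\mathbb P\Big(\max_j\|V_j\|>\tfrac12\Big)\le2nNe^{-cL^2}.$$

*Proof.* We use two published inequalities, in which $g,g'$ are independent standard Gaussian vectors.

- For Lipschitz $V$ and convex $\Xi$, $\ \mathbb E\,\Xi(V(g)-\mathbb EV)\le\mathbb E\,\Xi\big(\frac\pi2\sum_ag'_a\partial_aV(g)\big)$ (Pisier [20]).
- For Hermitian matrices $H_a$, $\ \mathbb E\operatorname{tr}\exp(\sum_ag_aH_a)\le\operatorname{tr}\exp(\frac12\sum_aH_a^2)$ (Tropp [21]).

A uniform angle is a Lipschitz function of a Gaussian. Apply the two inequalities to the Hermitian dilation of $V$, and use Markov's inequality. If $\mathbb EV=0$ and $\mathsf v(V)\le4/L$ almost everywhere, this gives $\mathbb P(\|V\|>1/2)\le2ne^{-cL^2}$.

Let $m_j=\max_{l<j}\|V_l\|$, with $m_1=0$, and define

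$$\tilde V_j=\min\{1,2(1-m_j)_+\}\,\frac{V_j}{\max\{1,\|V_j\|\}}.$$

The scalar factors are invariant under the group, so $\mathbb E\tilde V_j=0$. The gradient of $\|V\|$ has length at most $\mathsf v(V)$, so the product rule gives $\mathsf v(\tilde V_j)\le4/L$ almost everywhere.

With the stated probability, all $\|\tilde V_j\|\le1/2$. On that event, induction on $j$ gives $m_j\le1/2$ and $V_j=\tilde V_j$. ∎
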